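# Attractor Symmetry and the Persistence of Single Neurons in Extremely Diluted Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the decay law of the distribution $P(w)$ of the time $w$ since a neuron last flipped, in extremely diluted Hebbian networks with an odd, binary step activation function. The size and the connectivity go to infinity first, and the network is then observed at a typical late time. No finite fraction of the neurons freezes. If the attractor of the overlap is disjoint from its mirror image, the decay is a power law, whose exponent is a capacity of the attractor. If the attractor carries a symmetric invariant measure, either periodic or absolutely continuous and chaotic, then $P(w)=2^{-w+o(w)}$, whatever the parameters. For reverse-wedge neurons with threshold $\theta$ and load $\alpha$ satisfying $\theta^2>4.6\,\alpha$, we also solve the crisis at which two mirror attractors touch at zero overlap. The power-law exponent diverges as the gap closes, and at the crisis the decay is a stretched exponential. Both critical indices are found in closed form.

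## 1. Introduction

The extremely diluted network of Derrida, Gardner and Zippelius [1] is one of the few associative memories with a solvable dynamics. Its overlap with a stored pattern obeys a one-dimensional map. With non-monotonic neurons the macroscopic dynamics can be chaotic [2, 3, 4], and the question arises of what a single neuron does in such a state.

Mainieri and Erichsen [4] studied this question by simulating reverse-wedge neurons and recording the time $w$ since each neuron last flipped. Its distribution $P(w)$ decayed exponentially, at nearly the same rate, in several very different phases. The decay became slower than exponential once the chaotic attractor had split into two mirror images. At still larger thresholds, part of the network appeared frozen. They left the law of the slow regime as an open problem.

Some related results are available. For monotonic neurons at a fixed point, Derrida [5] obtained the distribution of the time-averaged activities. Two copies of a diluted network with the same overlap are known to remain microscopically different [1, 3]. The fraction of spins that have not flipped, called persistence, has been much studied in coarsening systems [6], and recently, by simulation, in the fully connected Hopfield model [7].

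The closest rigorous work is that of Feldheim, Feldheim and Muirhead [8], which extends [9]. They express the probability that a strongly correlated stationary Gaussian field stays positive through a capacity. Their result for a spectral atom gives the power law below in the case of sign neurons at a fixed point. It does not reach the chaotic phase, where the covariance of the local field is modulated by the macroscopic orbit. Moreover, for non-monotonic neurons the persistence event is not convex.

The aim of this paper is to find the decay laws, including those of the chaotic phase, with $N\to\infty$ taken before $t\to\infty$. In Section 2 we show that the local field of a neuron is a fixed random function of the macroscopic history, plus white noise. This excludes freezing (Theorem 1). Section 3 treats three regimes:

- A symmetric attractor, periodic or with an absolutely continuous chaotic measure, gives the universal rate $\ln 2$ (Theorem 2).
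- An ergodic attractor disjoint from its mirror image gives a power law, with an exact exponent (Theorem 3).
- The reverse-wedge crisis between the two, for $\theta^2>4.6\,\alpha$, gives a stretched exponential (Theorem 4). This range includes the transition observed in [4].

## 2. Diluted network dynamics

The neurons $S_i=\pm1$, $i=1,\dots,N$, are updated in parallel by

$$S_i(t+1)=F(h_i(t)),\qquad h_i(t)=\sum_{j\ne i}\frac{C_{ij}}{C}\sum_{\nu=1}^p\xi_i^\nu\xi_j^\nu\,S_j(t). \tag{1}$$

The $\xi_i^\nu$ are independent fair signs. Each $C_{ij}$ is independently $1$ with probability $C/N$, and $0$ otherwise. The function $F$ takes the values $\pm1$, has finitely many jumps, and is odd away from them. The main example is the reverse wedge, equal to $+1$ on $(-\infty,-\theta)\cup(0,\theta)$ and to $-1$ elsewhere.

Put $\sigma_i=\xi_i^1S_i$. The $\sigma_i(0)$ are independent of each other and of the disorder, with mean $m_0$. By $N\to\infty$ we mean the limit in which

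$$C\to\infty,\qquad \ln C/\ln N\to0,\qquad p/C\to\alpha\in(0,\infty).$$

This includes the usual regime $1\ll C\ll\ln N$. As in [4], $w_i(t)\ge w$ means that $S_i(t-w)=\dots=S_i(t)$.

Throughout, $\Phi$ is the standard normal distribution function, and $B,b$ are positive constants that may change from line to line.

### Finite times

Let $Z,Z'$ be standard normal variables with correlation $q$. Define $f(x)=\mathbb E F(x+\sqrt\alpha Z)$ and

$$\Psi(x,y,q)=\mathbb E\,F(x+\sqrt\alpha Z)F(y+\sqrt\alpha Z')=\sum_{k\ge0}a_k(x)a_k(y)q^k. \tag{2}$$

The series is Mehler's expansion, with $a_k(x)$ the normalized Hermite coefficients of $F(x+\sqrt\alpha\,\cdot)$. Thus

$$\sum_k a_k^2=1,\qquad a_0=f,\qquad a_1=\sqrt\alpha f',\qquad |a_1|\le\mathbb E|Z|=\sqrt{2/\pi}. \tag{3}$$

The map $f$ is odd and real analytic.

Over any fixed time interval, the empirical law of the fields $\xi_i^1h_i(t)$ converges in probability to the law of $m_t+\sqrt\alpha Z_t$. Here $Z_t$ is a centred Gaussian process with covariance $q(t,t')$, where $q(t,t)=1$, $q(0,t)=m_0m_t$ for $t\geq1$, and

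$$m_{t+1}=f(m_t),\qquad q(t+1,t'+1)=\Psi\big(m_t,m_{t'},q(t,t')\big). \tag{4}$$

This follows from the argument of [1], which we recall. We have

$$\xi_i^1h_i=\frac1C\sum_jC_{ij}(1+W_{ij})\sigma_j,\qquad W_{ij}=\sum_{\nu\ge2}\xi_i^1\xi_j^1\xi_i^\nu\xi_j^\nu .$$

With probability $1-O(C^{2t+2}/N)$, the ancestors of two given neurons up to depth $t$ can be coupled with two independent Poisson trees. On a forest, the $W_{ij}$ are independent sums of $p-1$ fair signs. The trajectories of the inputs of a root are independent of each other and of the weights that join them to it, and each has the law of the root's trajectory. The law of large numbers and the central limit theorem, with $\mathbb EW_{ij}^4\le3p^2$, now give (4) by induction. The jumps of $F$ do not matter, because the limiting fields have densities. The independence of the two trees gives convergence in probability.

### Late times

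**Lemma 1.** *There are $q_*,\chi\in(0,1)$ such that $|f|\le q_*$ on $[-1,1]$, and such that $\Psi(x,y,\cdot)$ preserves $[-q_*,q_*]$ for all $x,y\in[-1,1]$. Any composition of $L$ such maps has Lipschitz constant at most $B\chi^L$ on this interval.*

*Proof.* Let the correlation be $r$, close to $1$. Write $Z,Z'=\sqrt{1-e^2}\,U\pm eV$, with $e^2=(1-r)/2$ and $U,V$ independent standard normals. The event

$$1\le V\le2,\qquad |x+\sqrt{\alpha(1-e^2)}\,U|<\sqrt\alpha\,e$$

has probability at least $be$. On it, the two fields lie close to the jump of $F$ at $0$, on opposite sides. Hence $\Psi(x,x,r)\le q_*:=1-b\sqrt{1-r}$. For $r$ close enough to $1$, we have $\max_{[-1,1]}|f|\le q_*<r$.

By (2) and the Cauchy–Schwarz inequality, $\Psi(x,y,\cdot)$ maps the complex disc $|q|<r$ holomorphically into $|q|\le q_*$. By the Schwarz–Pick lemma, it contracts the hyperbolic metric of the larger disc by the factor $\chi=q_*/r$. On $[-q_*,q_*]$ this metric is equivalent to the Euclidean one. ∎

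A *history* is a sequence $\omega=(\omega_t)_{t\in\mathbb Z}$ in $[-1,1]$ with $\omega_{t+1}=f(\omega_t)$. The histories form a compact space $\Omega$, with shift $(T\omega)_t=\omega_{t+1}$ and metric

$$D(\omega,\omega')=\sum_{j\ge0}\chi^j|\omega_{-j}-\omega'_{-j}|.$$

By Lemma 1, iteration from the zero kernel converges uniformly to the unique $K:\Omega^2\to[-q_*,q_*]$ satisfying

$$K(T\omega,T\omega')=\Psi\big(\omega_0,\omega_0',K(\omega,\omega')\big). \tag{5}$$

By (2) and the Schur product theorem, $K$ is positive semidefinite. It is odd in each argument, because $\Psi(-x,y,-q)=-\Psi(x,y,q)$. It is also Lipschitz for $D$. Indeed, $\Psi$ is Lipschitz in $(x,y)$ when $|q|\le q_*$, and the maps in the composition can be replaced one at a time.

Since $\omega_{-L}$ determines all later coordinates and $f$ is Lipschitz, the covering numbers of $\Omega$ grow polynomially. The centred Gaussian field $G$ with covariance $K$ satisfies $\mathbb E(G(\omega)-G(\omega'))^2\le BD(\omega,\omega')$. By Dudley's theorem, it has a continuous and odd version. Put

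$$s(\omega)=\sqrt{1-K(\omega,\omega)}\in[\sqrt{1-q_*},1],\qquad M(\omega,y)=\mathbb E\,F\big(\omega_0+\sqrt\alpha\,(y+s(\omega)Z)\big).$$

The function $M$ is Lipschitz, and $M(-\omega,-y)=-M(\omega,y)$. Let $\pi_\pm=(1\pm F(+\infty)M)/2$ be the probabilities of the two outputs. Since $F$ takes opposite constant values near $\pm\infty$,

$$\Phi\big(\pm y/s(\omega)-B\big)\le\pi_\pm(\omega,y)\le\Phi\big(\pm y/s(\omega)+B\big). \tag{6}$$

Write $\pi^t_\pm=\pi_\pm(T^{-t}\omega,G(T^{-t}\omega))$, and define

$$Q_\omega(w)=\sum_\pm\mathbb E\prod_{t=1}^{w+1}\pi_\pm^t,\qquad P_\omega(w)=Q_\omega(w)-Q_\omega(w+1)=\sum_\pm\mathbb E\Big[\pi_\mp^{w+2}\prod_{t=1}^{w+1}\pi_\pm^t\Big]. \tag{7}$$

Every sequence of times tending to infinity has a subsequence $t_k$ such that $m_{t_k+j}\to\omega_j$ for all $j$, for some history $\omega$.

**Theorem 1.** *Let $N\to\infty$, and then $k\to\infty$ along such a subsequence. The finite-dimensional laws of the fields at times $t_k+j$ converge to those of*

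$$\omega_j+\sqrt\alpha\,\big[G(T^j\omega)+s(T^j\omega)\,\eta_j\big], \tag{8}$$

*where the $\eta_j$ are standard normals, independent of each other and of $G$. The fractions of neurons with $w_i(t_k)\ge w$ and with $w_i(t_k)=w$ converge to $Q_\omega(w)$ and $P_\omega(w)$. Moreover, $\sup_\omega Q_\omega(w)\le Bw^{-b}$, so the frozen fraction is zero.*

*Proof.* By (4) and Lemma 1, all $q(t,t')$ with $t\neq t'$ lie in $[-q_*,q_*]$. For $i\ne j$, unfold $q(t_k+i,t_k+j)$ through $L$ steps of (4). Letting $k\to\infty$ and then $L\to\infty$ gives the limit $K(T^i\omega,T^j\omega)$. The variances equal $1$, so (8) follows. Conditioning on $G$ gives (7).

The variable $\sup|G|$ has a Gaussian tail. Except with probability $Bw^{-b}$, we therefore have $\sup|G/s|\le\sqrt{\ln w}$. By (6), every factor in $Q_\omega(w)$ is then at most $1-w^{-2/3}$ for large $w$. ∎

Thus each neuron carries its own sample of $G$, which is its response to the macroscopic past. We next ask which responses occur.

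Let $H$ be the reproducing kernel Hilbert space of $K$, with norm $|\cdot|_H$, and let $\|\cdot\|$ be the supremum norm on $\Omega$. Every $g\in H$ is odd, and

$$\|g\|\le|g|_H,\qquad |g(\omega)-g(\omega')|\le B|g|_H\sqrt{D(\omega,\omega')}.$$

We use four standard facts [10, 11].

- **(G1)** For $g\in H$, $\Pr(\|G-g\|<\delta)\ge e^{-|g|_H^2/2}\Pr(\|G\|<\delta)$.
- **(G2)** For some $d$ and all $\delta\le1$, $\Pr(\|G\|<\delta)\ge\exp(-B\delta^{-d})$. This is Talagrand's bound for polynomial covering numbers; note that $G$ vanishes at the zero history.
- **(G3)** The distance from $G$ to $\{|g|_H\le R\}$ exceeds $\delta$ with probability at most $1-\Phi(R-B_\delta)$. This is Borell's inequality.
- **(G4)** As $u\to\infty$, $G/u$ obeys a large deviation principle in $C(\Omega)$, with speed $u^2/2$ and rate $|g|_H^2$. The balls of $H$ are compact in $C(\Omega)$.

**Lemma 2.** *(i) The function $\omega\mapsto\omega_0$ lies in $H$, with norm at most $1$. If $g\in H$, then $\omega\mapsto a_1(\omega_{-1})g(T^{-1}\omega)$ lies in $H$, with norm at most $|g|_H$.*

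*(ii) $H$ is uniformly dense in the odd continuous functions on $\Omega$.*

*Proof.* Equation (5) can be written

$$K(T\omega,T\omega')=\mathbb E\big[M(\omega,G(\omega))\,M(\omega',G(\omega'))\big].$$

So, for any square integrable $Y$, the formula $g_Y(T\omega)=\mathbb E[Y M(\omega,G(\omega))]$ defines an element of $H$ with $|g_Y|_H^2\le\mathbb EY^2$.

For $g\in H$, let $\hat g$ be the associated Gaussian variable, so that $\mathbb E[\hat gG(\omega)]=g(\omega)$ and $\mathbb E\hat g^2=|g|_H^2$. The choices $Y=1$ and $Y=\hat g$ give (i).

The choice $Y=\exp(\hat g-|g|_H^2/2)$ shifts $G$ by $g$, and gives $g_Y(T\omega)=f(\omega_0+\sqrt\alpha g(\omega))$. Replacing $g$ by $(\lambda g-\omega_0)/\sqrt\alpha$, we obtain

$$f(\lambda\, g\circ T^{-1})\in H\qquad\text{for all } g\in H,\ \lambda>0. \tag{9}$$

The dilates $f(\lambda x)$ span a dense subspace of the odd continuous functions on $[-1,1]$. To see this, let a finite signed measure $\tau$ on $(0,1]$ annihilate all of them. For $0<\operatorname{Re}v<1$,

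$$0=\int_0^\infty\lambda^{-v-1}\int f(\lambda x)\,d\tau(x)\,d\lambda=\int_0^\infty\lambda^{-v-1}f(\lambda)\,d\lambda\ \int x^v\,d\tau(x).$$

The first factor is analytic and not identically zero. So the second vanishes on $\operatorname{Re}v>0$, and $\tau=0$.

By (9), the uniform closure of $H$ is therefore stable under $g\mapsto\varphi\circ g\circ T^{-1}$, for every odd continuous $\varphi$. By induction it contains every $\varphi(\omega_{-L})$. These functions are dense among the odd ones, by the Stone–Weierstrass theorem and antisymmetrization. ∎

## 3. Flipping activity

Let $\mu$ be an ergodic invariant probability measure of $f$. Its support $A$ is compact and satisfies $f(A)=A$. Let $\hat\mu$ be the unique shift-invariant measure on $\Omega$ with marginal $\mu$. Its support is the set $\hat A$ of histories that stay in $A$.

If the orbit $m_t$ is equidistributed for $\mu$, then $\hat\mu$ is the limiting law of the history seen from a random late time. Statements for *typical* $\omega$ hold $\hat\mu$-almost surely.

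We call $\mu$ *symmetric* if it is invariant under $x\mapsto-x$, and *periodic* if it is carried by a cycle or a fixed point. We call it *chaotic* if it is absolutely continuous and has a positive Lyapunov exponent.

### Symmetric attractors

**Theorem 2.** *(a) If $\mu$ is symmetric, and periodic or chaotic, then for typical $\omega$*

$$P_\omega(w)=2^{-w+o(w)},\qquad Q_\omega(w)=2^{-w+o(w)}.$$

*(b) If $\mu$ is not symmetric, both quantities are $e^{-o(w)}$ for typical $\omega$.*

The ordinary ergodic theorem is not enough for (a). A fraction $2^{-w}$ of the neurons can have responses of norm of order $\sqrt w$, which might be tuned to the particular history observed. The next lemma excludes this.

It uses an inducing theorem [12, Theorem 5]; see also [13]. For a chaotic $\mu$ there is an open interval $\Delta$, partitioned up to a null set into intervals $\Delta_\zeta$, with the following properties. Each $\Delta_\zeta$ is mapped diffeomorphically onto $\Delta$ by an iterate $f^{r(\zeta)}$. These branches are uniformly expanding, with uniformly Hölder distortion. The return time $r$ is integrable, and the induced map generates $\mu$.

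The invariant density of the induced map is bounded above and below. Its itinerary process is exponentially $\psi$-mixing [14]: events $E,E'$ depending on symbols before and after a gap of length $L$ satisfy

$$\Pr(E\cap E')\le(1+Be^{-bL})\Pr(E)\Pr(E'). \tag{10}$$

Extend the itinerary to a stationary sequence $\zeta=(\zeta_k)_{k\in\mathbb Z}$, and let $x_k\in\Delta$ have itinerary $\zeta_k,\zeta_{k+1},\dots$. Joining the orbit segments between successive $x_k$ gives a history $\omega(\zeta)$ with $\omega_0=x_0$. That the induced map generates $\mu$ means

$$\int v\,d\hat\mu=\frac{\mathbb EV}{\mathbb Er},\qquad V(\zeta)=\sum_{0\le j<r(\zeta_0)}v\big(T^j\omega(\zeta)\big). \tag{11}$$

In particular, a shift-invariant property that holds almost surely for $\omega(\zeta)$ holds for typical $\omega$.

**Lemma 3.** *Let $\mu$ be chaotic and $a<1$. For each $n$, let $\mathcal V_n$ be a deterministic family of at most $\exp(Bn^a)$ functions satisfying*

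$$\|v\|\le1,\qquad\int v\,d\hat\mu=0,\qquad|v(\omega)-v(\omega')|\le n\sqrt{D(\omega,\omega')}.$$

*Then, for typical $\omega$, $\max_{v\in\mathcal V_n}\big|\sum_{t=1}^nv(T^{-t}\omega)\big|=o(n)$.*

*Proof.* Fix $R,\delta>0$, and put $L=\lceil\ln^2n\rceil$. Let $E_L$ be the event that $r(\zeta_{-k})\le R(k+1)$ for $0\le k\le L$. Since $\Pr(E_\infty^c)\le\mathbb Er/R$, the quantity $e_R=\mathbb E[r(\zeta_0);E_\infty^c]$ tends to zero as $R\to\infty$.

Suppose that $\zeta\in E_L$, and that $\zeta'$ agrees with $\zeta$ on $[-L,L^2]$. Then $|x_{-k}-x'_{-k}|\le Be^{-bL^2}$ for $0\le k\le L$. At times $-L\le t<r(\zeta_0)$, the two histories therefore differ by at most $Be^{-bL^2}(1+\sup|f'|)^{R(L+1)}$. For large $n$ this gives

$$|V(\zeta)-V(\zeta')|\le BRn\chi^{L/2}\to0.$$

Hence $\tilde V=1_{E_L}\mathbb E[V\mid\zeta_{-L},\dots,\zeta_{L^2}]$ satisfies, uniformly in $v$,

$$|\tilde V|\le R,\qquad|V-\tilde V|\le o(1)+r(\zeta_0)1_{E_\infty^c},\qquad|\mathbb E\tilde V|\le e_R+o(1). \tag{12}$$

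Let $V_k,\tilde V_k$ be these variables shifted back by $k$ symbols. Split the indices $k\le n$ into residue classes modulo $3L^2$. By (10), the joint law within one class is at most $(1+Be^{-bL})^n\le2$ times the product law. For each $l\le n$, Hoeffding's inequality gives

$$\Pr\Big(\Big|\sum_{k=1}^l(\tilde V_k-\mathbb E\tilde V)\Big|>\delta n\Big)\le12L^2\exp(-b_{R,\delta}\,n/L^2).$$

This is summable over $l$, $v$ and $n$. Apply the Borel–Cantelli lemma, and the ergodic theorem for the error term in (12). Almost surely,

$$\limsup_n\ \max_{v,\ l\le n}\ \frac1n\Big|\sum_{k=1}^lV_k\Big|\le\delta+2e_R .$$

The sum in the lemma differs from one of these sums by at most $\max_{k\le n+1}r(\zeta_{-k})=o(n)$. Let $\delta\to0$ and $R\to\infty$. The conclusion is shift-invariant, so it holds for typical $\omega$. ∎

*Proof of Theorem 2.* Put $n=w+1$. Since $P_\omega\le Q_\omega$, we bound $P_\omega$ from below and $Q_\omega$ from above.

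The function $g(\omega)=-\omega_0/\sqrt\alpha$ lies in $H$, and $M(\omega,g(\omega))=0$. The event $\|G-g\|<\delta$ has positive probability, by (G1) and (G2). On it, all factors in (7) are at least $1/2-B\delta$. Thus $P_\omega(w)\ge2^{-w-o(w)}$ for every history.

For the upper bound we use a net, as in [15], and estimate its size by the argument of Kuelbs and Li [16]. Let $\mathcal G_n$ be a maximal subset of $\{|g|_H\le2\sqrt n\}$ that is $\delta$-separated in the supremum norm. For $e=n^{-1/(d+2)}$, the open balls of radius $e\delta/2$ around the points of $e\,\mathcal G_n$ are disjoint. By (G1) and (G2),

$$\ln|\mathcal G_n|\le2e^2n+B(e\delta)^{-d}\le B_\delta\,n^{d/(d+2)}.$$

By (G3), for large $n$ the field $G$ lies within $2\delta$ of $\mathcal G_n$, except with probability $e^{-n}$.

For $g\in\mathcal G_n$, the function $v_g(\omega)=M(\omega,g(\omega))$ is odd, so its $\hat\mu$-mean is zero. If $\mu$ is chaotic, Lemma 3 applies to these functions for large $n$. If $\mu$ is periodic, their sums along the orbit are bounded by the period. Using $1\pm M\le e^{\pm M}$, we obtain

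$$Q_\omega(w)\le2e^{-n}+2\cdot2^{-n}\exp\Big(B\delta n+\max_{g\in\mathcal G_n}\Big|\sum_{t=1}^nv_g(T^{-t}\omega)\Big|\Big)\le2^{-n}e^{B\delta n+o(n)}.$$

Letting $\delta\to0$ along a sequence proves (a).

In case (b), $\mu$ and its mirror image are distinct ergodic measures, hence mutually singular. Choose a compact set $A'$, disjoint from $-A'$, with $\mu(A')\ge1-\delta$. Choose $R>1$ and an odd continuous $\varphi$ with $|\varphi|\le R$ and $\varphi=R$ on $A'$. By Lemma 2(ii), the event $\|G-\varphi(\omega_0)\|<1$ has positive probability. Then (6) and the ergodic theorem give

$$\liminf_w w^{-1}\ln P_\omega(w)\ge\ln\Phi(R-1-B)+\delta\ln\Phi\big(-B(R+2)\big).$$

Let $\delta\to0$, and then $R\to\infty$. ∎

### Split attractors

For a nonempty compact set $A$ with $f(A)=A$, call $g\in H$ *admissible* if $g\ge s$ on $\hat A$. Define

$$\gamma(A)=\min_{g\ \rm admissible}|g|_H^2,\qquad \Gamma(\omega')=\min_{g\ \rm admissible}\Big[|g|_H^2+\frac{g(\omega')^2}{s(\omega')^2}\Big]\quad(\omega'\in\hat A), \tag{13}$$

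with the value $\infty$ if no admissible function exists. The number $\gamma(A)$ is a capacity. By the usual duality (see [8]),

$$\frac1{\gamma(A)}=\min_\tau\iint\frac{K(\omega,\omega')}{s(\omega)s(\omega')}\,d\tau(\omega)\,d\tau(\omega'),$$

where $\tau$ runs over the probability measures on $\hat A$. The Cauchy–Schwarz inequality gives

$$\gamma(A)\ge\frac{1-K(\omega,\omega)}{K(\omega,\omega)}\ge\frac{1-q_*}{q_*}\qquad(\omega\in\hat A). \tag{14}$$

**Theorem 3.** *Let $\mu$ be any ergodic measure, with support $A$. For typical $\omega$,*

$$\lim_{w\to\infty}\frac{\ln Q_\omega(w)}{\ln w}=-\gamma(A).$$

*The exponent is finite if and only if $A\cap(-A)=\emptyset$. In that case, for typical $\omega$,*

$$P_\omega(w)=w^{-\Gamma(T^{-w-2}\omega)+o(1)}, \tag{15}$$

*and $\Gamma$ is continuous on $\hat A$, with minimum $1+\gamma(A)$.*

*Proof.* If $A\cap(-A)$ is not empty, it is compact and forward invariant, so it contains a whole history $\omega$. No odd function is positive at both $\omega$ and $-\omega$, and $\gamma=\infty$. If it is empty, take an odd continuous $\varphi$ equal to $2$ on $A$. By Lemma 2(ii), some $g\in H$ is within $1$ of $\varphi(\omega_0)$, and this $g$ is admissible.

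When $\gamma<\infty$, the minimizers in (13) lie in a fixed ball of $H$. This ball is equicontinuous, so $\Gamma$ is continuous. Clearly $\Gamma\ge1+\gamma$. The minimizer for $\gamma$ equals $s$ at some point of $\hat A$, since otherwise it could be scaled down. Equality holds at that point.

Fix $\omega\in\hat A$ whose backward orbit visits each nonempty open subset of $\hat A$ with positive lower frequency. This is typical. By (6) and the symmetry of the law of $G$, it suffices to estimate $\mathbb E\,\Pi_w(G/u)$, where $u=\sqrt{2\ln w}$ and

$$\Pi_w(g)=\prod_{t=1}^{w+1}\Phi\Big(u\,\frac gs(T^{-t}\omega)+B'\Big)\le1,$$

for a constant $B'$ of either sign. There are two cases to record.

1. Suppose $g<s$ somewhere on $\hat A$. For some $\delta>0$, and throughout a neighbourhood of $g$, a positive fraction of the factors are at most $\Phi((1-\delta)u+B')\le1-w^{\delta-1}$. Hence $\Pi_w\le\exp(-bw^\delta)$ on that neighbourhood, for large $w$.
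2. Suppose $g>s$ everywhere on $\hat A$. For some $\delta>0$, and throughout a neighbourhood of $g$, all factors are at least $1-w^{-1-\delta}$ for large $w$. Hence $\Pi_w\to1$ uniformly there.

If $g$ is admissible, case 2 applies to $(1+\delta)g$. By (G4), $Q_\omega(w)\ge w^{-(1+\delta)^2|g|_H^2-o(1)}$. Conversely, if $R<\gamma$, the compact set $\{|g|_H^2\le R\}$ is covered by finitely many open neighbourhoods from case 1. By (G4), $G/u$ falls outside their union with probability at most $w^{-R+o(1)}$. This proves the first statement.

By compactness and the continuity of $\Gamma$, it is enough to prove (15) along subsequences on which $T^{-w-2}\omega$ converges, say to $\omega'$. When $G/u$ is close enough to an admissible $g$, the additional factor in (7) lies between the two values $w^{-(g/s)^2(\omega')\pm\delta}$ for large $w$. The lower bound follows as before.

For the upper bound, take $R>\Gamma(\omega')$ and cover $\{|g|_H^2\le R\}$ again. Use case 1 around each inadmissible $g$. Around each admissible $g$, use a ball so small that the preceding estimate holds and its probability is at most $w^{-|g|_H^2+\delta}$. This is possible by (G4) and the lower semicontinuity of the rate. A finite subcover gives $P_\omega(w)\le w^{-\Gamma(\omega')+2\delta+o(1)}$. ∎

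At a retrieval fixed point $m\ne0$, the exponent is

$$\gamma=\frac{1-q}{q},\qquad q=\Psi(m,m,q),\quad 0<q<1. \tag{16}$$

For a cycle, (13) is a finite quadratic minimization. In general, (15) shows that the exponent of $P(w)$ is set by the macroscopic history at the moment of the last flip.

### The crisis

We now take the reverse wedge. Then

$$f(x)=\operatorname{erf}\frac{x}{\sqrt{2\alpha}}-\operatorname{erf}\frac{x-\theta}{\sqrt{2\alpha}}-\operatorname{erf}\frac{x+\theta}{\sqrt{2\alpha}}.$$

This is Eq. (8) of [4], apart from the factors $1/2$ printed there. Set

$$\lambda=f'(0),\qquad\rho=\sqrt\alpha\,\lambda=\sqrt{2/\pi}\,\big(1-2e^{-\theta^2/2\alpha}\big).$$

We assume $\theta^2>4.6\,\alpha$, which implies $\rho>2/\pi$. For some $c>0$, the derivative $f'(x)$ is a positive multiple of

$$e^{-x^2/2\alpha}\,\sinh\frac{\theta(c+x)}{2\alpha}\,\sinh\frac{\theta(c-x)}{2\alpha}.$$

Hence $f$ is concave on $[0,c]$, has a nondegenerate maximum at $c$, and then decreases through a unique positive zero $z$. Also $(\ln|f'|)''<0$, so $f$ has negative Schwarzian derivative.

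The interval $[0,z]$ is mapped into itself exactly when $f(c)\le z$. A *crisis* is a threshold $\theta_c$ at which $f(c)=z$, so that the positive and negative attractors touch at the origin. Near a crisis $f(c)>c$ and $z<1$. In particular $\lambda>1$, and so $\alpha<1$. Define

$$\kappa=\frac{4\ln\rho}{\ln\alpha},\qquad\beta=\frac{2\kappa}{1+2\kappa}. \tag{17}$$

**Theorem 4.** *Fix $\alpha$, and let $\theta_c$ be a crisis with $\theta_c^2>4.6\,\alpha$.*

*(a) Let $\theta$ be close to $\theta_c$, with $f(c)\le z$. For every nonempty compact $A\subset(0,z)$ with $f(A)=A$,*

$$b\,(\min A)^{-\kappa}\le\gamma(A)\le B\,(\min A)^{-\kappa}.$$

*Here $\kappa$ is evaluated at $\theta$, and the constants do not depend on $\theta$ or $A$.*

*(b) At $\theta=\theta_c$ there is a unique chaotic measure on $[0,z]$. For its typical histories, both $P_\omega(w)$ and $Q_\omega(w)$ equal $\exp(-w^{\beta+o(1)})$.*

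While the overlap lingers near zero, the neurons gradually forget its earlier sign. The following lemma measures how much they retain.

**Lemma 4.** *For $\theta$ as in (a), all large $J$, and all histories $\omega$ in $[0,z]$:*

*(i) If $\omega_{-J}\le\alpha^{J/2}$, then $K(\omega,\omega)\le B\rho^{2J}$.*

*(ii) There is $g_J\in H$, not depending on $\omega$, with $|g_J|_H\le B\rho^{-J}$ and $g_J(\omega)\ge\min(1,\alpha^{-J/2}\omega_{-J})$.*

*Proof.* All constants, including $q_*$, can be chosen uniformly for $\theta$ near $\theta_c$.

(i) For $0\le t\le J$, put $y_t=\omega_{t-J}$ and $k_t=K(T^{t-J}\omega,T^{t-J}\omega)$. Since $f(x)\le\lambda x$,

$$y_t\le\lambda^t\alpha^{J/2}=\rho^t\alpha^{(J-t)/2}\le\rho^J\le c.$$

Thus $0\le a_1(y_t)\le\rho$, and (2), (3) and (5) give

$$k_{t+1}\le y_{t+1}^2+\rho^2k_t+(1-\rho^2)k_t^2 .$$

As $k_t\le q_*$, this implies $k_{t+1}\le\rho^{2t+2}+[\rho^2+(1-\rho^2)q_*]\,k_t$. The bracket is less than $1$, so $\sum_{t\le J}k_t\le B$. The numbers $\tilde k_t=\rho^{-2t}k_t$ satisfy

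$$\tilde k_{t+1}\le\alpha^{J-t-1}+(1+\rho^{-2}k_t)\,\tilde k_t .$$

Therefore $\tilde k_J\le B$.

(ii) Put $R=\rho^{-J}$ and

$$e_j(\omega)=\omega_{-j}\prod_{i=1}^j\frac{f'(\omega_{-i})}{\lambda},\qquad g(\omega)=R\,\omega_0-\sum_{j=1}^Je_j(\omega).$$

Lemma 2(i) gives $|e_j|_H\le\rho^{-j}$, so $|g|_H\le BR$. By (3), $|f'|/\lambda\le\Lambda:=\sqrt{2/\pi}/\rho$. Since $\rho>2/\pi$, we have $1<\Lambda^2<1/\rho$.

Fix a small $x_*>0$. If $\omega_0\ge x_*$, then $g\ge Rx_*-J\Lambda^J\ge1$ for large $J$.

Suppose instead that $\omega_0<x_*$. Let $\ell\in[1,\infty]$ be the first index with $\omega_{-\ell}>c$. By concavity, $\omega_{-j}\le(c/f(c))^j\omega_0$ for $j<\ell$. For these $j$ the product in $e_j$ lies in $[1/2,1]$, provided $x_*$ is small, and $\sum_{j<\ell}e_j\le B\omega_0$.

If $\ell>J$, we use $f(x)\ge xf'(x)$ on $[0,c]$ to obtain

$$g\ge\tfrac12R\,\omega_0\ge\tfrac14R\lambda^J\omega_{-J}=\tfrac14\alpha^{-J/2}\omega_{-J}.$$

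If $\ell\le J$, then $f(\omega_{-\ell})\le\omega_0$, and so $z-\omega_{-\ell}\le B\omega_0$. Since $f'(z)<0$, we have $-e_\ell\ge b$. One step earlier, the orbit was close to the critical point, because

$$0\le f(c)-f(\omega_{-\ell-1})\le z-\omega_{-\ell}\le B\omega_0 .$$

It follows that $|f'(\omega_{-\ell-1})|\le B\sqrt{\omega_0}$. This factor occurs in every $e_j$ with $j>\ell$, so

$$\sum_{\ell<j\le J}|e_j|\le BJ\Lambda^J\sqrt{\omega_0}\le BJ(\Lambda^2\rho)^{J/2}(1+R\omega_0).$$

The coefficient of $1+R\omega_0$ tends to zero. Hence $g\ge b/2$ for large $J$. A constant multiple of $g$ is the required $g_J$. ∎

*Proof of Theorem 4.* (a) Let $\varepsilon=\min A$. For $\varepsilon$ bounded away from zero, use (14) and the admissible function $\omega_0/\varepsilon$. Otherwise choose $J$ with $\alpha^{(J+1)/2}<\varepsilon\le\alpha^{J/2}$. Some $\omega\in\hat A$ has $\omega_{-J}=\varepsilon$, so (14) and Lemma 4(i) give $\gamma\ge b\rho^{-2J}$. The function $g_{J+1}$ is admissible, so $\gamma\le B\rho^{-2J}$. Finally, $\rho^{-2J}=(\alpha^{J/2})^{-\kappa}$.

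(b) We use the theorem of Nowicki and van Strien [17]. It applies to a unimodal map with negative Schwarzian derivative, a quadratic critical point, and $\sum_n|(f^n)'(f(c))|^{-1/2}<\infty$. Such a map has a unique absolutely continuous invariant probability $\mu$. This measure is ergodic, has positive entropy, and satisfies $\mu(E)\le B|E|^{1/2}$. Here the sum converges, because $|(f^n)'(z)|=|f'(z)|\lambda^{n-1}$. By Ruelle's inequality, $\mu$ is chaotic.

Put $n=w+1$, and choose $J$ so that $\varepsilon=\alpha^{J/2}$ is of order $n^{-2/(1+2\kappa)}$. Then $\rho^{-2J}$ and $n\sqrt\varepsilon$ are both of order $n^\beta$. Let

$$\mathcal N=\{1\le t\le n:\ \omega_{-t-J}\le\varepsilon\}.$$

We claim that $|\mathcal N|=n^{\beta+o(1)}$ for typical $\omega$.

For $2^k\le n<2^{k+1}$, the size of $\mathcal N$ is at most the number of $1\le t\le2^{k+2}$ with $\omega_{-t}\le B2^{-2k/(1+2\kappa)}$. This number has mean at most $B2^{k\beta}$. By Markov's inequality and the Borel–Cantelli lemma, it is eventually at most $k^22^{k\beta}$.

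For the lower bound, use the induced map. It has at least two branches, with return times $r,r'$, so $f^{rr'}$ is not injective on $\Delta$. Hence $f^l(y)=c$ for some $y\in\Delta$ and some $l$. Both $f^{l+2}$ and its derivative vanish at $y$. So $f^{l+2}$ maps an interval $I$ around $y$, of length $b\sqrt\varepsilon$, into $[0,\varepsilon]$.

With $L=\lceil\ln^2n\rceil$, the cylinders of length $L$ contained in $I$ have total probability at least $b\sqrt\varepsilon$. Consider the points $x_{-k}$ with $k\le n/(4\mathbb Er)$ and $k$ a multiple of $2L$. Almost surely, for large $n$, they all occur within the last $n/2$ time steps. By (10) and Chernoff's bound, at least $bn^\beta/L$ of them lie in $I$, except with a probability summable in $n$. All but $O(J)$ of these give distinct elements of $\mathcal N$. The claim is shift-invariant, so it holds for typical $\omega$.

For $t\in\mathcal N$, Lemma 4(i) shows that $G_t=G(T^{-t}\omega)$ has variance at most $v=B\rho^{2J}$. By Jensen's inequality,

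$$\mathbb E\exp\Big(\frac1{4v|\mathcal N|}\sum_{t\in\mathcal N}G_t^2\Big)\le\sqrt2 .$$

So the average of $G_t^2$ over $\mathcal N$ is at most $1$, except with probability $\sqrt2\,e^{-1/4v}$. In that event at least half of these times have $|G_t|\le2$, and hence $\pi_\pm^t\le1-b$ by (6). Therefore

$$Q_\omega(w)\le Be^{-bn^\beta}+2(1-b)^{|\mathcal N|/2}\le\exp(-w^{\beta-o(1)}).$$

For the other direction, take $g=2\sqrt{\ln n}\,g_J$. By (G1), the event $\|G-g\|<1$ has probability at least $\exp(-Bn^\beta\ln n)$. On this event, (6) and Lemma 4(ii) give, for large $n$:

- $\pi_+^t\ge1-1/n$ for $t\le n$ outside $\mathcal N$;
- $\pi_+^t\ge b$ for $t\in\mathcal N$, because $g\ge0$ on histories in $[0,z]$;
- $\pi_-^{n+1}\ge\exp(-Bn^\beta\ln n)$, because $\|g\|\le|g|_H$.

Multiplying these bounds gives $P_\omega(w)\ge\exp(-w^{\beta+o(1)})$. ∎

## 4. Conclusion

In the infinite network, the symmetry of the macroscopic attractor decides how long a neuron keeps its state. The law is $2^{-w+o(w)}$ on symmetric periodic or chaotic attractors, and a power law once the attractor is disjoint from its mirror image. At the reverse-wedge crisis with $\theta^2>4.6\,\alpha$, it is a stretched exponential. Its index $\beta$ combines the familiar crisis exponent $1/2$ [18] with the index $\kappa$, which measures the loss of microscopic memory.

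The formulas can be evaluated numerically at the load $\alpha=0.04$ used in [4].

- The crisis lies at $\theta_c\approx0.97$, with $\kappa\approx0.28$ and $\beta\approx0.36$.
- The similar decay rates seen in the zero phase and in symmetric chaos agree with Theorem 2.
- At $\theta=0.3$, Eq. (16) gives $\gamma\approx70$, a power too steep to distinguish from an exponential in a short run.
- At $\theta=1.3$ it gives $\gamma\approx0.03$. Since $500^{-0.03}\approx0.8$, most neurons would be expected to look frozen over $500$ steps.

In the limit considered here, the slow regime and the apparently frozen regime of [4] thus obey the same kind of law, with different exponents.

Several questions remain open. The theorems take $N$ and $C$ to infinity before the time, so they do not describe arbitrarily long runs of a fixed finite network. They concern a typical history, and an average over all histories may be dominated by rare ones. For symmetric measures that are neither periodic nor chaotic in our sense, we have shown only that the decay is faster than every power and no faster than $2^{-w-o(w)}$. We also do not know whether Theorem 4 holds without the condition $\theta^2>4.6\,\alpha$.
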